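# Does a diffusion denoiser know its own error? Calibrated maps without Bayes optimality, and the optimal rate for the posterior variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Tweedie's formula turns the derivatives of an ideal denoiser into a per-pixel error map. For trained networks, Ribas and Oliveras Tous (2026) found that this map, computed exactly, can be anti-correlated with the error. We ask whether any map extracted from a denoiser can be guaranteed by the denoising loss alone, at a cost independent of the image size.

For the usual methods the answer is no. An estimator that evaluates the network a bounded number of times, at the observed noise level or cleaner ones, has worst-case error of order one, however small the excess loss per pixel.

Evaluating the network at slightly noisier levels changes the answer. For every distribution of bounded images and every network, $K+1$ forward passes give a map with the following property. Either it is calibrated to within $O(K^{-1/2})$ for the network's own squared error, or an explicit least-squares correction lowers the denoising loss by $K^{-3}$. In the first case the map also ranks the error as well as any given competitor, to the same tolerance. The network need not be smooth or close to the Bayes denoiser. An iteration recovers the whole error distribution at each pixel.

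When the excess loss per pixel is $\varepsilon^2$, the same probe estimates the true posterior variances with error $O(\sqrt\varepsilon+K^{-1/2})$. This is optimal among all adaptive estimators up to a factor $(\log K)^{1/4}$. All errors are averaged over pixels and over a band of noise levels.

## 1 Introduction

An uncertainty map should show where a network is wrong on real images. The usual justification concerns a different object, the Bayes denoiser, whose Jacobian is a multiple of the posterior covariance. Training controls only a mean squared error per pixel. It does not control derivatives or the response to atypical inputs, and it may stop far from the Bayes denoiser.

Ribas and Oliveras Tous (2026) showed that the distinction matters. In four of their fourteen conditions the exact Jacobian diagonal orders the error backwards, so estimating it more accurately does not help. Their gradient-free probe, T-PT, has a second-order form that reverses in the same conditions. This leaves open whether any training-free target has to work.

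We settle the question for denoising in two stages. First, we prove that no method that stays at the observed noise level, or moves to cleaner ones, has a dimension-free guarantee (Theorem 1).

Second, we study a probe that adds a little noise to the observation and tells the network that it has done so. **If a denoiser cannot be improved by a specific linear regression, this probe predicts its error** (Theorem 2). In ordinary regression, an optimal predictor of the mean says nothing about the variance. Under Gaussian noise, approximate optimality of the mean at neighbouring noise levels determines the variance and even the whole conditional law (Theorem 4). Theorem 5 gives the best possible rate for the true posterior variance.

## 2 Related work and the gap

**Tweedie covariance estimators.** Manor and Michaeli (2024) obtain posterior moments from derivatives of the exact denoiser, and Boys et al. (2024) use its Jacobian for guidance. Meng et al. (2021) and Lu et al. (2022) control higher derivatives through additional training objectives. Yakovlev et al. (2026) prove Jacobian convergence for a smooth network class under structural assumptions on the data, with bounds that depend on the dimension. Hamidi and Yang (2024) difference the score across consecutive timesteps as an approximation. We know of no earlier dimension-free guarantee for an arbitrary network and arbitrary data.

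**Perturbation estimates of risk.** Monte-Carlo SURE (Ramani et al., 2008) and the coupled bootstrap (Oliveira et al., 2024) estimate the risk of a general denoiser from added noise. Their guarantees concern the mean of the estimate, which does not show that pixels with larger estimates have larger errors. Our probe belongs to this family. It discretises a classical fact of filtering: the covariation of the conditional mean with the observation is the conditional variance (Fujisaki et al., 1972). Averaging over the noise level to avoid phase transitions is also an established device (El Alaoui and Montanari, 2022).

**Calibration from loss minimisation.** Our conclusion is a form of multicalibration (Hébert-Johnson et al., 2018). Błasiok et al. (2023) derive calibration of the mean from optimality under post-processing. Gollakota et al. (2025) relate multicalibration to a classifier's knowledge of its own loss, in a setting where the mean determines the label distribution. For real labels, Jung et al. (2021) calibrate higher moments by fitting them. Here no variance is fitted.

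**Query lower bounds.** Xun and Price (2026) use random codebooks, and networks that are uninformative on atypical inputs, to bound the cost of sampling. We borrow both ideas. Our new ingredient is a hidden test that limits how far a useful query can move the pixels.

## 3 Diagnosis: can the usual maps be guaranteed?

**Setting.** Let $X\in\mathbb R^d$ be the clean image. The *level* $t\in(0,T]$ is the signal-to-noise ratio, where $T\ge3$ is arbitrary and fixed. The observation is $Y_t=X+\mathcal N(0,I/t)$. Observations are coupled by the forward process: for $s<t$, $Y_s$ is $Y_t$ plus independent noise of variance $1/s-1/t$.

A network is a measurable family $f_t:\mathbb R^d\to\mathbb R^d$. Write
$$F_t=f_t(Y_t),\qquad r_t=X-F_t,\qquad m_t=\mathbb E[X\mid Y_t],\qquad V_{t,i}=\operatorname{Var}(X_i\mid Y_t).$$
A *map* is a random vector in $\mathbb R^d$. Products and powers of maps are taken pixelwise, and
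$$\langle a,b\rangle=\frac1d\sum_i\mathbb E[a_ib_i],\qquad \|a\|^2=\langle a,a\rangle .$$
The letters $c,C$ denote positive absolute constants.

The network is *$\varepsilon$-accurate* if $\int_0^T\|F_t-m_t\|^2dt\le\varepsilon^2$. This integral is its excess denoising loss per pixel. An *estimator* receives $(Y_t,t)$, evaluates the network at inputs and levels chosen adaptively and possibly at random, and returns a map $\hat v_t$. Its risk is
$$\mathcal R=\Big(\int_2^3\|\hat v_t-V_t\|^2dt\Big)^{1/2}.$$
Returning zero gives $\mathcal R<1$ for every data law.

**Theorem 1 (Noisier levels are necessary).** *Let $K\ge2$ and $\varepsilon>0$. Suppose that an estimator makes at most $K$ evaluations, all at levels $s\ge t$. Then for all large $d$ there are a data law and an $\varepsilon$-accurate network on which $\mathcal R\ge c$.*

The proof is in App. C. The theorem covers finite differences, T-PT run at the level of the observation, and ensembles of reverse chains started from the observation. The network in the proof has zero Jacobian wherever it is differentiable, so Hutchinson estimates and the exact diagonal fail on it too.

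## 4 Response: a probe across noise levels

### 4.1 Estimator and cost

Fix a step $\delta\le1$ and put $s=t-\delta\ge1$. The elementary probe is
$$Q_t=\kappa_t\,S_t\,(F_s-F_t),\qquad S_t=\operatorname{sign}(Y_s-Y_t),\qquad \kappa_t=\sqrt{\frac{\pi t}{2s\delta}}\le\sqrt{\frac\pi\delta}.\tag{1}$$
It can be computed from $Y_t$, because $Y_s$ is obtained by adding noise. Each input to the network then has exactly the law of noisy real data at its level.

There are two ways to average $K$ probes.

- The **serial map** follows one noising path: $\hat v_t=\frac1K\sum_{j=0}^{K-1}Q_{t-j\delta}$, with $\delta=K^{-2}$.
- The **parallel map** averages $Q_t$ over $K$ independent draws of $Y_{t-\delta}$.

Each takes $K+1$ forward passes, with no derivative and no reverse chain.

### 4.2 Calibration without Bayes optimality

In Secs. 4.2 and 4.3, $X$ and $F_t$ take values in $[-1,1]^d$. Clipping the output to this range can only lower the loss. Levels lie on the grid $\{1,1+1/N,\dots,3\}$, and $\operatorname{rms}z_t=(N^{-1}\sum_tz_t^2)^{1/2}$, with the sum taken over the levels at which $z_t$ is defined.

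Let $\mathcal F_t$ be generated by $(Y_s)_{s\le t}$ and any independent random seed. A *test* at level $t$ is a square-integrable $\mathcal F_t$-measurable map. Examples are a segmentation mask, a function of $\hat v_t$, and the ranks of a competing uncertainty map.

Take $K\ge2$ and $N=K^2$, and choose any $n$ tests at each level. Let $H_t$ be the linear span of $1,F_s,F_s^2,Q_s$ and the chosen tests, over $s\le t$. Let $\bar Y_t$ be $Y_t$ clipped to $[-K,K]$. At the first level set $S_1=Q_1=0$. The *improvement gap* is
$$\gamma_t^2=\|X-F_t\|^2-\min_{g\in H_t+S_tH_t+F_tH_t+\bar Y_tH_t}\|X-F_t-g\|^2,\qquad\gamma=\operatorname{rms}\gamma_t.\tag{2}$$

This is the denoising loss saved by one linear regression with $O((n+1)K^2)$ scalar coefficients, shared by all pixels. The corrected denoiser $F_t+g$ needs at most $2K^2+1$ forward passes, plus the tests. We always have $\gamma_t\le\|F_t-m_t\|$, but the definition of $\gamma_t$ does not involve the Bayes denoiser.

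**Theorem 2 (Calibrated or improvable).** *For every dimension, data law, network and choice of tests, the serial map satisfies*
$$|\langle r_t^2-\hat v_t,\,w\rangle|\le\beta_t\|w\|\qquad\text{for all }w\in H_t\text{ and all grid levels }t\in[2,3],$$
*where*
$$\operatorname{rms}\beta_t\le C\,(K^{-1/2}+K\gamma).$$
*In particular, either $\operatorname{rms}\beta_t\le2CK^{-1/2}$, or the regression (2) saves $\gamma^2>K^{-3}$.*

The proof is in App. A.

### 4.3 Ranking, and the whole error distribution

For a map $v$, order the pixels of an image by increasing $v$, breaking ties by index. Let $\operatorname{AURC}(v)$ be the average, over $k=1,\dots,d$, of the mean of $r_t^2$ on the first $k$ pixels. This is the area under the risk–coverage curve for squared error. Let $\operatorname{cov}$ and $\operatorname{var}$ denote covariance and variance across the pixels of one image.

**Corollary 3.** *Let $v$ be any $\mathcal F_t$-measurable competing map. With three tests per level,*

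1. *$\mathbb E\operatorname{cov}(r_t^2,\hat v_t)\ge\sigma^2-\beta_t\sigma\ge-\beta_t^2/4$, where $\sigma^2=\mathbb E\operatorname{var}(\hat v_t)$;*
2. *$\mathbb E\operatorname{AURC}(\hat v_t)\le\mathbb E\operatorname{AURC}(v)+2\beta_t$.*

So the expected within-image covariance is positive once the map varies by more than $\beta_t$. If the exact diagonal, an ensemble or a trained variance head ranks the error substantially better, that map supplies features that improve the denoiser itself.

Allowing nonlinear corrections gives more. Let $I$ be a uniformly random pixel. Let $\mathcal G_t$ be generated by its trajectory $(Y_{s,I},F_{s,I})_{s\le t}$ and by the values at $I$ of any chosen tests up to level $t$. Put
$$\tilde\gamma_t^2=\mathbb E\big(F_{t,I}-\mathbb E[X_I\mid\mathcal G_t]\big)^2 .$$
This is the loss saved by the best pixelwise function of those numbers.

**Theorem 4 (The mean determines the law).** *For every $\eta>0$ there are $N$, $\gamma_0>0$ and a rule, all depending only on $\eta$, with the following property. The rule turns each pixel's trajectory into a probability law $\hat\pi_{t,i}$ on $[-1,1]$. If $\operatorname{rms}\tilde\gamma_t\le\gamma_0$, then*
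$$\mathbb E\,W_1\big(\hat\pi_{t,I},\operatorname{Law}(X_I\mid\mathcal G_t)\big)\le\eta$$
*on average over the grid levels in $[2,3]$, where $W_1$ is the Wasserstein distance.*

In particular, $\hat\pi$ predicts the absolute error, which is the endpoint of Ribas and Oliveras Tous. If the pixel index and all coordinates of $Y_s$ are among the tests, the hypothesis is a small excess loss on the grid. The conclusion then recovers the true posterior marginals, at a cost independent of $d$. Both results are proved in App. A.

### 4.4 The optimal rate

We return to the setting of Sec. 3, with no assumption on the data law.

**Theorem 5.** *Let $0<\varepsilon\le1$.*

1. *For every data law and every $\varepsilon$-accurate network, the parallel map with $\delta=\varepsilon$ has*
$$\mathcal R\le8\sqrt\varepsilon+2K^{-1/2}.$$
2. *Let $2\le K\le\exp(\varepsilon^{-2})$. For every estimator making at most $K$ evaluations, at any levels, there are a dimension, a data law and an $\varepsilon$-accurate network with*
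$$\mathcal R\ge c\Big(\frac{\sqrt\varepsilon}{(\log K)^{1/4}}+K^{-1/2}\Big).$$

The upper bound balances two errors. A step $\delta$ changes the posterior by about $\sqrt\delta$ and amplifies the network's error by $1/\sqrt\delta$. The lower bound shows that no choice of queries avoids this trade-off. The proofs are in Apps. B and C.

## 5 Discussion and limitations

**An observation of the target is needed.** Our results concern denoising. The loss cannot guarantee a variance map for an image that is not observed at all, such as a future scan. The Bayes denoiser of $\frac12\mathcal N(0,I)+\frac12\mathcal N(0,2I)$ has excess loss at most $4\log2/d$ under either component, by identity (8) below. The same network is therefore accurate for two laws whose pixel variances differ by a factor of two.

**Scope.** The guarantees are averages over levels, and the probe needs a network that accepts finely spaced levels. Other bands follow by rescaling, with constants in Theorems 2 and 4 that depend on the rescaled intensity range. We do not know whether the term $K\gamma$ is optimal. The lower bounds use discontinuous networks in large dimension, so they show what the loss cannot guarantee. They do not explain the reversal in any particular checkpoint. We report no experiments.

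## 6 Conclusion

A small denoising loss does not certify the Jacobian diagonal or a bounded-cost ensemble. It does certify a probe that moves forward along the noising process. That probe is calibrated for the network's own error unless the network can be improved by regression, and its parallel form estimates the posterior variance at essentially the best possible rate.

## Appendix roadmap

App. A proves the calibration results, App. B the upper bound of Theorem 5, and App. C the lower bounds. They can be read independently.

## A Proofs of Theorem 2, Corollary 3 and Theorem 4

The main step turns a predictor of a quantity $U$ into a predictor of $UX$. Orthogonal projections take the place of conditional expectations.

**Lemma 6.** *Let $K\ge2$ and let $\delta=K^{-2}$ be a multiple of $1/N$. Let $(H_t)_{t\ge t_0}$ be increasing closed subspaces of square-integrable $\mathcal F_t$-measurable maps, with orthogonal projections $P_t$. Let $U$ be a function of $X$, and let $U$ and $G_t$ take values in $[-1,1]^d$. Put*
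$$\rho_t=U-G_t,\qquad Q^G_t=\kappa_tS_t(G_{t-\delta}-G_t).$$
*Assume, wherever these are defined, that $G_t,\,G_tF_t,\,Q^G_t\in H_t$, and that for all $w\in H_t$,*
$$|\langle\rho_t,aw\rangle|\le\gamma_t\|aw\|\quad(a=1,S_t,\bar Y_t),\qquad|\langle r_t,G_tw\rangle|\le\gamma_t\|w\|.\tag{3}$$
*Set $Z_t=Q^G_t+G_{t-\delta}F_{t-\delta}$, and $\bar Z_t=\frac1K\sum_{j<K}Z_{t-j\delta}$ for $t\ge t_0+1/K$. Then, with $\gamma=\operatorname{rms}\gamma_t$,*
$$\operatorname{rms}\|\bar Z_t-P_t(UX)\|\le C(K^{-1/2}+K\gamma).$$

*Proof.* **Step 1: one probe, tested against the past.** Put $s=t-\delta$ and $z=Y_s-X$. Given $X$ and $\mathcal F_s$, the vector $Y_s-Y_t$ is Gaussian with mean $\delta z/t$ and covariance $\delta I/t^2$. With $\Phi$ the normal distribution function,
$$\mathbb E[\kappa_tS_t\mid X,\mathcal F_s]=\kappa_t\big(2\Phi(\sqrt\delta z)-1\big)=z+O\big(\delta(|z|+|z|^3)\big).$$
We have $Q_t^G=\kappa_tS_t(\rho_t-\rho_s)$ and $|\rho_s|\le2$. Hence, for $w\in H_s$,
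$$\langle Q_t^G,w\rangle=\kappa_t\langle\rho_t,S_tw\rangle+\langle\rho_s(X-Y_s),w\rangle+O(\delta)\|w\|.$$
The first term is $O(K\gamma_t)\|w\|$ by (3). For the second, expand
$$\rho_s(X-Y_s)=UX-G_sF_s-G_sr_s-\rho_s\bar Y_s-\rho_s(Y_s-\bar Y_s).$$
By (3), the third and fourth terms contribute $O(K\gamma_s)\|w\|$. The last has norm at most $2\|Y_s^2\|/K\le C/K$. Writing $M_t=P_t(UX)$, we obtain
$$\|P_sZ_t-M_s\|\le C(K\gamma_t+K\gamma_s+1/K).\tag{4}$$

**Step 2: little changes between typical neighbouring levels.** For any $s<t$, put $\Delta=G_t-G_s\in H_t$. By (3),
$$\|\rho_s\|^2=\|\rho_t+\Delta\|^2\ge\|\rho_t\|^2+\tfrac12\|\Delta\|^2-2\gamma_t^2 .$$
Since the subspaces increase, we also have $\|M_t-M_s\|^2=\|M_t\|^2-\|M_s\|^2$. Both relations telescope when summed over $t$ at a fixed lag $\ell$, giving
$$\operatorname{rms}\|G_t-G_{t-\ell}\|\le C(\sqrt\ell+\gamma),\qquad\operatorname{rms}\|M_t-M_{t-\ell}\|\le\sqrt\ell.\tag{5}$$
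In particular, $\operatorname{rms}\|Q_t^G\|\le C(1+K\gamma)$.

**Step 3: the remainders are orthogonal.** Let $D_t=(\mathrm{Id}-P_{t-\delta})Z_t=(\mathrm{Id}-P_{t-\delta})Q_t^G$. It lies in $H_t$ and is orthogonal to $H_{t-\delta}$. Thus $D_t,D_{t-\delta},\dots$ are mutually orthogonal, and
$$\operatorname{rms}\Big\|\frac1K\sum_{j<K}D_{t-j\delta}\Big\|\le\frac{C(1+K\gamma)}{\sqrt K}.$$
Write each summand of $\bar Z_t-M_t$, with $t'=t-j\delta$ and $s'=t'-\delta$, as
$$D_{t'}+(P_{s'}Z_{t'}-M_{s'})+(M_{s'}-M_t).$$
Apply (4) to the second term and (5), with $\ell\le K\delta=1/K$, to the third. ∎

**Proof of Theorem 2.** Take $U=X$ and $G=F$. By (2), $\gamma_t$ is the norm of the projection of $r_t$ onto the regression space, so (3) holds. Since $r_t^2=X^2-F_t^2-2F_tr_t$,
$$\|P_tr_t^2-(P_tX^2-F_t^2)\|\le2\gamma_t .$$
Moreover, $\hat v_t=\bar Z_t-\frac1K\sum_{j=1}^KF_{t-j\delta}^2$. By (5) and $|F_s^2-F_t^2|\le2|F_s-F_t|$, the subtracted average is within $C(K^{-1/2}+\gamma)$ of $F_t^2$ in rms. Lemma 6 now bounds $\beta_t:=\|P_tr_t^2-\hat v_t\|$ as claimed. Finally, $\langle r_t^2,w\rangle=\langle P_tr_t^2,w\rangle$ for $w\in H_t$. ∎

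**Proof of Corollary 3.** For part 1, test against $\hat v_t$ minus its mean over the image. This test has norm $\sigma$, and its inner product with $\hat v_t$ is $\sigma^2$.

For part 2, let $w^v$ give the pixel of rank $j$ the weight $\sum_{k=j}^d1/k$. Then $\mathbb E\operatorname{AURC}(v)=\langle r_t^2,w^v\rangle$, and
$$\|w^v\|^2=\frac1d\sum_{k,k'\le d}\frac1{\max(k,k')}\le2 .$$
The weights are nonnegative, so $\|w^{\hat v}-w^v\|\le2$. They decrease with rank, so the rearrangement inequality gives $\langle\hat v_t,w^{\hat v}-w^v\rangle\le0$. Apply Theorem 2 with $w^{\hat v}$ and $w^v$ as the other two tests. ∎

**Proof of Theorem 4.** Let $H_t$ consist of the square-integrable maps whose value at $I$ is $\mathcal G_t$-measurable. Then $P_t$ is conditional expectation, and $H_t$ is closed under multiplication by its bounded members.

Set $G^{(1)}=F$. Given $G^{(p)}$, let $e_{p,t}=\|G^{(p)}_t-P_tX^p\|$ and $e_p=\operatorname{rms}e_{p,t}$. Condition (3) holds for $U=X^p$ and $G=G^{(p)}$ with $\gamma_t=e_{p,t}+e_{1,t}$. Apply Lemma 6 with a parameter $K_p$, and let $G^{(p+1)}$ be $\bar Z$ clipped to $[-1,1]$. This is a fixed function of the pixel's trajectory. Clipping cannot increase its distance to $P_tX^{p+1}$, so
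$$e_{p+1}\le C\big(K_p^{-1/2}+K_p(e_p+e_1)\big),\qquad e_1\le\gamma_0 .$$
Fix a degree $D$. Choose $K_{D-1},\dots,K_1$, in that order, as sufficiently fast-growing powers of two with $\sum1/K_p\le1$. Put $N=K_1^2$ and then choose $\gamma_0$. This makes $e_1,\dots,e_D$ as small as we wish, and every $G^{(p)}_t$ is defined for $t\ge2$.

From a fixed fine finite net of laws on $[-1,1]$, let $\hat\pi_{t,i}$ be one whose first $D$ moments are closest to $(G^{(p)}_{t,i})_{p\le D}$. Its moments differ from the true conditional moments by at most twice the largest moment error, plus the mesh of the net. By Jackson's theorem, each 1-Lipschitz function vanishing at zero is within $C/D$ of a polynomial of degree $D$, whose coefficients are bounded in terms of $D$. Take $D$ of order $1/\eta$, and then make the moment errors and the mesh small enough. ∎

## B Proof of the upper bound in Theorem 5

**Step 1: drift of the posterior.** Fix a pixel and let $W=X_i-Y_{1,i}\sim\mathcal N(0,1)$. For $t\ge1$, let $a_t$ and $b_t$ be the conditional expectations of $W$ and $W^2$ given $(Y_s)_{s\le t}$. They are martingales, with $m_{t,i}=a_t+Y_{1,i}$ and $V_{t,i}=b_t-a_t^2$. For $s<t$,
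$$\mathbb E(a_t-a_s)^2=\mathbb Ea_t^2-\mathbb Ea_s^2,\qquad\mathbb E(b_t-b_s)^2=\mathbb Eb_t^2-\mathbb Eb_s^2,\qquad\mathbb E(a_t^2-a_s^2)^2\le\mathbb Ea_t^4-\mathbb Ea_s^4 .$$
The last inequality holds because $a_t^2$ is a nonnegative submartingale. The three moments on the right increase with $t$ and are bounded by $1$, $3$ and $3$. Integrating at lag $\delta$ gives
$$\int_2^3\|m_t-m_{t-\delta}\|^2dt\le\delta,\qquad\int_2^3\|V_t-V_{t-\delta}\|^2dt\le12\delta.\tag{6}$$

**Step 2: the probe of the Bayes denoiser.** Suppose first that $F=m$. Write $Y_s=Y_t+\tau\xi$, where $\tau^2=\delta/(st)$, so that $\kappa_ts\tau=\sqrt{\pi/2}$. Differentiating Bayes' rule gives $\partial_im_{s,i}=sV_{s,i}$. For a smooth nondecreasing $g$, Tonelli's theorem gives
$$\mathbb E[\operatorname{sign}(\xi_i)g(\xi_i)]=\int g'(x)\big(1-\Phi(|x|)\big)dx .$$
Consequently,
$$\mathbb E[Q_{t,i}\mid Y_t]=\mathbb E[\omega(\xi_i)V_{s,i}\mid Y_t],\qquad\omega(x)=\sqrt{\frac\pi2}\,\frac{1-\Phi(|x|)}{\Phi'(x)} .$$
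The weight $\omega$ has mean one and is at most $\pi/2$. By Jensen's inequality and (6), the integrated squared bias is at most $6\pi\delta$. By (1) and (6), the integrated variance of an average of $K$ copies is at most $\pi/K$.

**Step 3: the actual network.** Replacing $m$ by $F$ changes the average by at most $\kappa_t(\|F_s-m_s\|+\|F_t-m_t\|)$ in norm. Therefore
$$\mathcal R\le\sqrt{6\pi\delta}+\sqrt{\pi/K}+2\varepsilon\sqrt{\pi/\delta}.$$
Take $\delta=\varepsilon$. ∎

## C Proofs of Theorem 1 and the lower bound in Theorem 5

The network will know the clean values at a small hidden set of pixels, and will use them to reject improperly noised inputs. Until Step 6, all parameters are fixed and $d\to\infty$. "With high probability" means with probability $1-o(1)$.

**Step 1: the data.** For one pixel, draw $\mu$ uniformly from $[-1,1]$ and, independently, $\nu$ uniformly from $\{1,2\}$. Put $\theta=(\mu,\nu)$. If $X\sim\mathcal N(\mu,\nu)$, its posterior given $Y_s=y$ is Gaussian with mean and variance
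$$m_s^\theta(y)=\mu+\lambda_s(y-\mu)\quad\text{and}\quad\lambda_s/s,\qquad\text{where }\lambda_s=\frac{s\nu}{1+s\nu}.$$
For $s\le3$, the two possible variances differ by at least $1/28$.

A *word* consists of $d$ independent triples $(\theta_i,b_i,x_i^*)$. Here $x_i^*\sim\mathcal N(\mu_i,\nu_i)$, and $b_i$ is an independent Bernoulli variable with a small mean $q$. A word defines a product law: $X_i=x_i^*$ if $b_i=1$, and $X_i\sim\mathcal N(\mu_i,\nu_i)$ otherwise. Call the pixels with $b_i=1$ *pinned*. When the word is random, $b$ is independent of $(\theta,X)$.

**Step 2: the hidden test.** Fix an odd integer $p$, a small $\delta>0$ and a reference level $u\in[2,3]$. Let $\mathrm{He}_n(z;\sigma^2)$ be the Hermite polynomials with generating function $e^{\alpha z-\alpha^2\sigma^2/2}$. Define
$$\phi_u(\theta,x,y)=\mathrm{He}_{2p}\Big(y-\mu-\frac{x-\mu}{\lambda_u};\ \frac1{u\lambda_u}\Big).$$
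Given $(\theta,Y_u)$, the variable $\mu+(X-\mu)/\lambda_u$ has law $\mathcal N(Y_u,1/(u\lambda_u))$. Given $\theta$ alone, its difference from $Y_s$ is a centred Gaussian of variance $1/(u\lambda_u)+1/s-1/u$. The generating function therefore gives
$$\mathbb E[\phi_u(\theta,X,y)\mid\theta,Y_u]=(y-Y_u)^{2p},\qquad\mathbb E\,\phi_u(\theta,X,Y_s)=\psi(s,u):=(2p-1)!!\Big(\frac1s-\frac1u\Big)^p.\tag{7}$$

Put $\zeta=(\delta/12)^p/4$. There is a finite $L$ such that, for all $y$,
$$\mathbb E[\min(\phi_u,L)\mid\theta,Y_u]\ge\min\{(y-Y_u)^{2p},1\}-\zeta .$$
For large $|y-Y_u|$ this holds with any $L\ge2$, since the polynomial is bounded below and tends to infinity. On the remaining bounded range it follows from uniform integrability.

A query $(y,s)$ *passes test $u$* for a word if
$$\frac1{qd}\sum_ib_i\min\{\phi_u(\theta_i,x_i^*,y_i),L\}\le\psi(s,u)+\zeta .$$
By (7) and the law of large numbers, $(Y_s,s)$ passes with high probability. Put $a=2\sqrt{p\delta}$, assume $a\le1$, and call pixel $i$ *far* if $|y_i-Y_{u,i}|>a$.

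**Lemma 7.** *Let $(y,s)$ be a function of $\theta$, $Y_u$ and independent randomness. With high probability, if it passes test $u$ and $s\ge u-\delta$, then $s<u+\delta$ and at most $2\cdot4^{-p}d$ pixels are far.*

*Proof.* Condition on everything that determines the query. The summands of the test are then independent and bounded, and $x_i^*=X_i$ whenever $b_i=1$. By Hoeffding's inequality, with high probability, passing implies
$$0\le\frac1d\sum_i\min\{(y_i-Y_{u,i})^{2p},1\}\le\psi(s,u)+3\zeta .$$
If $s\ge u+\delta$, then $\psi\le-(\delta/12)^p=-4\zeta$ because $p$ is odd, a contradiction. If $s\ge u-\delta$, the right side is at most $2(p\delta)^p=2\cdot4^{-p}a^{2p}$, using $(2p-1)!!\le p^p$. Each far pixel contributes at least $a^{2p}$ to the sum. ∎

**Step 3: two networks.** Let $\lfloor\cdot\rfloor$ denote rounding down to a multiple of $h$, and let $c_0$ be the absolute constant of Step 5. Take $p$ to be the least odd integer with $2K4^{-p}\le c_0/4$, so that $p\le C\log K$. We require
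$$16a/c_0\le h\le1/21 .$$

*Network I, for Theorem 1.* The data law is that of one random word. Take $1/h$ and $h/\delta\ge2$ to be integers. The network returns $m^\theta_{\lfloor s\rfloor}(\lfloor y\rfloor)$, pixelwise, if the query passes every test $u\in\delta\mathbb Z\cap[2,3]$. Otherwise it returns zero.

*Network II, for Theorem 5.* Let $I_*>0$ be the mutual information between one triple $(\theta_i,b_i,x_i^*)$ and $Y_{2,i}$. Choose $R>0$ with $I_*-\varepsilon^2/16<R<I_*$, and draw a codebook $\mathcal C$ of $\lceil e^{Rd}\rceil$ independent words. The data law is the uniform mixture of their laws. Let $J$ be the index of the word that generates $X$, and put $u=2+\delta$.

For $s<2$, the network is the Bayes denoiser $m_s^0$ of the product law obtained by averaging over codebooks. For $s\ge2$, it selects the word of maximum likelihood for $(y,s)$, breaking ties by index, and applies test $u$ for that word. It returns

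- zero, if the test fails;
- $m_2^\theta(\lfloor y\rfloor)$, if the test passes and $s<u+\delta$;
- $m_s^\theta(y)$, if the test passes and $s\ge u+\delta$.

**Step 4: both networks are accurate.** We use two published results.

- *Random coding* (Shannon, 1948). On a memoryless channel, consider independent codewords with independent letters, at a rate below the single-letter mutual information. The maximum-likelihood error probability, averaged over codebooks, tends to zero.
- *I–MMSE* (Guo et al., 2005). If $X$ has finite second moments, then $\int_0^t\mathbb E|X-\mathbb E[X\mid Y_s]|^2ds=2I(X;Y_t)$.

Suppose a data law depends on a random parameter $\mathcal C$, and $m^0$ is the Bayes denoiser of the averaged law. Applying I–MMSE with and without conditioning on $\mathcal C$ gives
$$\mathbb E_{\mathcal C}\int_0^t\|m_s^0-m_s\|^2ds=\frac2d\,I(\mathcal C;Y_t).\tag{8}$$

For Network II, random coding shows that $J$ is decoded with high probability from $Y_2$, and hence from $Y_s$ for every $s\ge2$. By Fano's inequality,
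$$I(\mathcal C;Y_2)=dI_*-I(J;Y_2\mid\mathcal C)\le d(I_*-R)+o(d).$$
So the levels below 2 contribute at most $\varepsilon^2/8+o(1)$ to the expected excess loss.

Consider any other level of either network, with $J$ constant for Network I. Conditional Jensen gives $\|F_s-m_s\|\le\|F_s-\mathbb E[X\mid Y_s,J]\|$. With high probability the true word is used and the tests pass. The exceptional event contributes $o(1)$, because the fourth moments involved are uniformly bounded. Pinned pixels contribute at most $Cq$ to the squared error. Rounding $y$, and lowering the level from $s$ to $s_0$, contributes at most $C(h^2+s-s_0)$. Here we used $\lambda_s-\lambda_{s_0}\le2(s-s_0)$ and $\mathbb E(Y_s-\mu)^2\le2+1/s$.

By dominated convergence, the expected excess losses are at most
$$\text{I:}\quad CT(q+h)+o(1),\qquad\qquad\text{II:}\quad\varepsilon^2/8+CTq+C\delta(h^2+\delta)+o(1).$$
For Network I, choose $h$ small and then $\delta$ small. For Network II, take
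$$\delta=c_1\varepsilon/\sqrt p,\qquad h=16a/c_0,$$
with $c_1$ a small absolute constant. Then $\delta(h^2+\delta)\le Cc_1^2\varepsilon^2$, and $h\le1/21$ because $\log K\le\varepsilon^{-2}$. In both cases take $q\le c_0^2/16$ small enough. For large $d$ the expected excess is at most $\varepsilon^2/2$, so the random instance is $\varepsilon$-accurate with probability at least $1/2$.

**Step 5: the answers hide the variances.** We first specify a set of *hard* levels.

- For Network II, these are $t\in(2,u]$. Put $s_0=2$.
- For Network I, these are $t\in(u-\delta,u]$, where $u\in\delta\mathbb Z\cap(2,3]$ is not a multiple of $h$. Put $s_0=\lfloor u\rfloor$. These levels have total length at least $1/2$.

Fix a hard level $t$, and let $\theta$ refer to the true word. Give the estimator $Y_u$, the index $J$, all the other words, and the independent noise that turns $Y_u$ into $Y_t$. Each answer has one of three types:

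1. zero, because a test for the true word fails;
2. a known function of the query and the other words, because $m^0$ or the likeliest wrong word is used;
3. an answer from the true word after its tests pass.

An answer of type 3 requires $s\ge u-\delta$. For Network I, this is where we use the restriction $s\ge t$. If also $s<u+\delta$, the answer is $A(y):=m^\theta_{s_0}(\lfloor y\rfloor)$.

The types depend on the pinned pixels, and we remove this dependence by a union bound. For each of the $3^K$ sequences of types, simulate the estimator with the types prescribed in advance, always answering $A(y)$ for type 3. Every simulated query meets the hypothesis of Lemma 7. With high probability its conclusion therefore holds for all $K3^K$ simulated queries. On that event, induction on the queries shows that the real run equals one of the simulations. The type 3 queries of that simulation have at most $c_0d/4$ far pixels in total.

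Now fix a simulation. Reveal $Z_i=m_{s_0}^{\theta_i}(\lfloor Y_{u,i}\rfloor)$ for every $i$. Reveal $\theta_i$ if $Y_{u,i}$ is within $a$ of $h\mathbb Z$, and also as soon as $i$ is far in a type 3 query. At every other pixel $A(y)_i=Z_i$, so this information determines the run. Each decision to reveal depends only on information already available. Hence the unrevealed $\theta_i$ remain independent, with their conditional laws given $(Y_{u,i},Z_i)$.

Call $i$ *ambiguous* if $|Y_{u,i}|,|Z_i|\le1/21$. On this square, for either value of $\nu$, the number
$$\mu=\frac{Z_i-\lambda_{s_0}\lfloor Y_{u,i}\rfloor}{1-\lambda_{s_0}}$$
lies in $[-1,1]$, since $1-\lambda_{s_0}\ge1/7$ and $h\le1/21$. The density of $(Y_{u,i},Z_i)$ given $\nu$ therefore lies between two positive absolute constants on the square. So there is an absolute $c_0>0$ such that a pixel is ambiguous with probability at least $2c_0$, and each value of $\nu$ then has conditional probability at least $c_0$.

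The variable $Y_{u,i}$ is a mixture of Gaussians of variance at least one, so it lies within $a$ of $h\mathbb Z$ with probability at most $4a/h\le c_0/4$. With high probability, the real run thus leaves at least $c_0d$ ambiguous pixels unrevealed.

In each simulation, the output misses $\lambda_t/t$ by at least $1/56$ at each unrevealed ambiguous pixel with conditional probability at least $c_0$, independently across pixels. Apply Hoeffding's inequality and a union bound over the simulations. With high probability, the real output misses in this way at $c_0^2d/2$ pixels or more.

**Step 6: conclusion.** At unpinned pixels, $\lambda_t/t$ is the variance $V_t^J$ of $X$ given $(Y_t,J)$. For Network I, $V_t^J=V_t$. For Network II, let $m_t^J$ be the corresponding mean, and draw $J'$ independently from the posterior of $J$. Decodability gives $\Pr(J'\ne J)\to0$. By the law of total variance, Cauchy–Schwarz and bounded fourth moments,
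$$\mathbb E|V_{t,i}-V^J_{t,i}|\le\mathbb E|V^{J'}_{t,i}-V^J_{t,i}|+\tfrac12\mathbb E(m^J_{t,i}-m^{J'}_{t,i})^2\longrightarrow0 .$$
With high probability at most $2qd$ pixels are pinned. So at each hard level, with high probability, $|\hat v_{t,i}-V_{t,i}|\ge1/100$ on at least $c_0^2d/4$ pixels.

The instance is $\varepsilon$-accurate with probability at least $1/2$. For large $d$, some accurate instance therefore has $\mathcal R^2$ at least a constant times the total length of the hard levels. For Network I this gives $\mathcal R\ge c$, which proves Theorem 1. For Network II it gives $\mathcal R^2\ge c\delta\ge c'\varepsilon/\sqrt{\log K}$.

**Step 7: the term $K^{-1/2}$.** Put $n=K+1$ and $d=4n$. Let $X\sim\mathcal N(0,\Pi)$, where $\Pi$ is a uniformly random orthogonal projection of rank $2n$. Take the exact denoiser $f_s(y)=\frac s{1+s}\Pi y$, for which $V_{t,i}=\Pi_{ii}/(1+t)$.

The observation and the evaluations can be simulated with $n$ products by $\Pi$. The span of earlier queries and answers is invariant under $\Pi$, and $\Pi$ is known there. We may therefore take each query to be a unit vector orthogonal to that span. Almost surely, it reveals one direction in the range and one in the kernel.

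By rotational invariance, after $n$ products $\Pi$ is conditionally a uniform projection of rank $n$ on the remaining space of dimension $2n$. Let $E$ be the projection onto that space. The unknown part of $\Pi_{ii}$ is $E_{ii}$ times a $\mathrm{Beta}(n/2,n/2)$ variable, so it has variance $E_{ii}^2/(4n+4)$. The $E_{ii}$ average $1/2$. Hence the mean of $\mathcal R^2$ over $\Pi$ is at least $1/(256(n+1))$.

Taking the harder of the two instances proves the lower bound in Theorem 5. ∎
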